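# Limits on the Robustness Margin of Bounded Certainty Equivalence Control with Unit-Circle Jordan Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive stabilisation framework of Siriya, Zhu, Nešić and Pu rests on a margin: one Lyapunov function must have geometric drift for all parameter estimates near the truth. They verify this for input-constrained linear plants with Gaussian noise and $|A|\le1$. We study plants in unknown coordinates whose Jordan blocks lie on the unit circle and have a common size $\nu\ge2$. Bounded policies with limits along rays, including all semialgebraic ones, have a margin at almost no such plant. A policy that stores data in the plant's state has a margin at almost every plant of a compact family, provided the eigenvalues are known and have one block each, the input matrix has full row rank, and the noise is small relative to the input bound. Our main result is that one unknown frequency can remove this possibility. For an explicit family with $3\nu$ states, every bounded Borel policy has a margin at almost no plant, however large the input bound. The proof uses degree lowering for Gowers norms.

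## 1 Introduction

Certainty equivalence control feeds a parameter estimate into a policy designed for a known plant. A modular analysis shows that the estimate eventually stays in a small ball around the true parameter, and that every estimate in this ball is good enough for stability. We call the second property a *margin*.

Siriya, Zhu, Nešić and Pu [1] develop this analysis for stochastic systems with bounded controls and sub-exponential growth. Their global result is illustrated on linear plants with $|A|\le1$, following [2,4]. Their growth and excitation assumptions also admit Jordan blocks on the unit circle, and their identification theory covers the double integrator [3]. Known controllable plants of this kind can be globally stabilised by bounded feedback in the absence of noise [5,6], and some designs tolerate uncertainty that preserves a triangular structure [7]. An estimation error need not preserve any such structure, so it is unclear whether a margin is available.

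Existing impossibility results do not answer this question. Fuller [8] and Sussmann and Yang [9] exclude saturated *linear* feedback for three or more integrators. Shakouri, Heidema and van Waarde [10] exhibit compact sets of stabilisable plants that no static feedback stabilises. Their inputs are unconstrained, so each plant still has a neighbourhood stabilised by one gain. The limits on adaptive stabilisation in [11,12] come from superlinear growth. We seek an obstruction for linear plants that applies to every bounded measurable feedback and persists in arbitrarily small parameter sets. We obtain three results for unit-circle Jordan blocks of a common size $\nu\ge2$ in unknown coordinates.

Firstly, a bounded policy with limits along rays has a margin at almost no plant, even if the eigenvalues are known.

Secondly, this regularity hypothesis cannot be dropped. For known eigenvalues with one block each, full actuation and small noise, we construct a bounded Borel policy with a margin at almost every plant of a compact family. This extends the high probability bound of [1] to these plants.

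Thirdly, if the eigenvalues are $1$ and $e^{\pm i\omega}$ with $\omega$ unknown, every bounded Borel policy has a margin at almost no plant. At almost every plant, a disturbance of arbitrarily small power defeats any given bounded memoryless law.

The third result uses the degree lowering method of Peluse and Prendiville [13,14]. Our Lemma 1 is a version for tori of Frantzikinakis's joint ergodicity criterion [15], and related Euclidean estimates appear in [16]. The second result borrows signalling through the plant from Witsenhausen [17] and modulo precoding from Tomlinson [18].

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples. Proofs are in Section 5, and Section 6 concludes.

**Notation.** $|\cdot|$ is the Euclidean or induced norm, and $\dagger$ is the pseudo-inverse. "Almost every" refers to Lebesgue measure. Weak convergence of bounded functions means convergence against every integrable function. Constants $c,C>0$ may change between lines.

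## 2 Problem Setup

### 2.1 Plants and Policies

Consider
$$X(t+1)=AX(t)+BU(t)+W(t+1),\tag{1}$$
with $X(t)\in\mathbb R^n$, $U(t)\in\mathbb R^m$ and true parameter $\theta_*=[A\ B]^\top$. Algorithm 1 of [1] applies $U(t)=\alpha(X(t),S(t),\hat\theta(t-1))$, where $\alpha$ is a *policy*, $S(t)$ is exploratory noise and $\hat\theta$ is the regularised least squares estimate.

Let $n=\nu d$ and write $z=(z_1,\dots,z_\nu)$ with $z_k\in\mathbb R^d$. Define
$$Nz=(z_2,\dots,z_\nu,0),\qquad \iota v=(0,\dots,0,v),\qquad r^Dz=(r^\nu z_1,\dots,rz_\nu).$$
An orthogonal $d\times d$ matrix $R$ acts on each block of $z$. Our plants are
$$A=TJT^{-1},\qquad J=R(I+N),\tag{2}$$
where $T=[T_1\ \cdots\ T_\nu]$ is invertible and $T_k\in\mathbb R^{n\times d}$. Note that
$$r^{-D}Jr^D=R(I+N/r),\qquad r^{-D}\iota=\iota/r.\tag{3}$$

### 2.2 Standing Assumptions and Margins

**Assumption 1.** $W(t)$ is i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $S(t)$ is an independent i.i.d. sequence.

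**Assumption 2.** The policy is Borel and satisfies $|\alpha|\le u_{\max}<\infty$.

**Definition 1 (Margin).** The policy has a *margin* at $(A,B)$ if there are $\bar\vartheta>0$, $\lambda\in(0,1)$, $b\ge0$, $\alpha_1,\alpha_2\in\mathcal K_\infty$ and a Borel function $V$ such that
$$\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad \mathbb E\,V(Ax+B\alpha(x,S,\vartheta)+W)\le\lambda V(x)+b\tag{4}$$
for all $x$ and all $|\vartheta-\theta_*|\le\bar\vartheta$.

**Remark 1.** Assumption 10 of [1] implies a margin, because a convex $\mathcal K_\infty$ function grows at least linearly. It also forces $V(x)\ge c\alpha_2(|x|)-C$, and hence $\mathbb E\alpha_2(|X(t)|)\le C\lambda^t\alpha_2(|x_0|)+C$ for the frozen estimate $\theta_*$. This excludes $\nu\ge2$ even for a known plant: fix $t$ with $C\lambda^t\le1/4$ and $|A^t|\ge2$, and send $x_0$ to infinity along a top singular vector of $A^t$. Definition 1 drops this comparison with a radial function and keeps what the stability argument needs. Our lower bounds concern this weaker requirement.

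## 3 Main Results

A *law* is a bounded Borel map $u(x,s)\in\mathbb R^n$, such as $B\alpha(x,s,\vartheta)$ with $\vartheta$ frozen. Write $u_0(x)=\mathbb E\,u(x,S)$.

**Definition 2 (Fragility).** A law is *fragile* at $A$ if, for every $\varepsilon>0$, there are a horizon $H\ge1/\varepsilon$ and a disturbance $v$ such that
$$X(t+1)=AX(t)+u(X(t),S(t))+v(t)+W(t+1),\qquad X(0)=0,$$
satisfies
$$\frac1H\sum_{t<H}\Big(\mathbb E|v(t)|^2+\mathbb P(|X(t)|\le1/\varepsilon)\Big)\le\varepsilon.\tag{5}$$
Here $v(t)$ may depend on both noises up to time $t$ and on an independent random seed.

Fragility means that a disturbance of arbitrarily small power can keep the state far away most of the time. By Lemma 4 below, it rules out (4).

### 3.1 Known Eigenvalues

A law has *radial limits* if $\lim_{r\to\infty}u_0(rx)$ exists for almost every $x$. Every law that is semialgebraic in $x$ qualifies, since its coordinates are bounded and eventually monotone along rays.

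**Theorem 1 (Regular policies).** *Let $\nu\ge2$ and fix an orthogonal $R$. Every law with radial limits is fragile at (2) for almost every $T$. Hence, for each $B$, a policy whose frozen laws have radial limits has no margin at $(A,B)$ for almost every $T$.*

**Theorem 2 (A policy with a margin).** *Let $\nu\ge2$ and fix an orthogonal $R$ with distinct eigenvalues. Let $\Theta$ be a compact set of pairs $(T,B)$ with $T$ invertible and $B$ of full row rank. There is $\sigma_0>0$ such that, whenever $|\Sigma|^{1/2}\le\sigma_0u_{\max}$, some policy $\alpha(x,s,\vartheta)=\alpha_0(x,\vartheta)+s$, with $S$ uniform on a ball, has a margin at almost every $(T,B)\in\Theta$.*

The policy is memoryless. It writes a finite record of recent states into the fractional part of one linear functional of the state, and reads that record at the next step.

**Corollary 1 (High probability bound).** *Run Algorithm 1 of [1] with the policy of Theorem 2, at a plant (2) where it has a margin. For each $\delta\in(0,1)$ there is $c_2$ such that, for every $x_0$, some non-increasing $\eta(t)\to0$ satisfies $\mathbb P(|X(t)|\le\eta(t)+c_2)\ge1-\delta$ for all $t$.*

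### 3.2 One Unknown Frequency

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and put $R_\omega(p,\zeta)=(p,e^{i\omega}\zeta)$ for $\omega\in(0,\pi)$.

**Theorem 3 (All policies).** *Let $\nu\ge2$, $d=3$ and $R=R_\omega$. Every law is fragile at (2) for almost every $(T,\omega)$. Hence, for each $B$, every policy has no margin at $(A,B)$ for almost every $(T,\omega)$.*

Theorem 3 allows $B=I$, any finite input bound, arbitrarily small noise, and prior knowledge that $(T,\omega)$ lies in an arbitrarily small open set.

**Remark 2.** Theorems 1 and 3 exclude geometric drift for frozen estimates. They do not exclude weaker forms of stability. Nor do they show that the adaptive algorithm diverges, since its estimate keeps improving.

## 4 Examples

### 4.1 Example 1: Chain of Integrators

Take $d=1$ and $R=1$. Then (2) is a chain of $\nu$ integrators, and $T$ can model sensor misalignment. Nested saturations with the standard saturation function are semialgebraic, as are piecewise affine predictive controllers. By Theorem 1, each such law is fragile under almost every misalignment, already for $\nu=2$.

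Sub-sampling a controllable chain, as in [1, Example 2], preserves its Jordan form and produces an input matrix of full row rank. Theorem 2 and Corollary 1 then apply when the noise is small enough.

### 4.2 Example 2: Integrator and Oscillator

Take $R=R_\omega$ and $B$ of full row rank. For $\nu=1$, the saturated deadbeat policy $-\operatorname{sat}_r(\hat B^\dagger\hat Ax)+s$ of [1,2] has a margin for bounded $S$ and large $r$, without knowledge of $\omega$. Indeed, its nominal step either reaches zero or reduces $|T^{-1}x|$ by at least $r/(|B^\dagger||T|)$. A small estimation error changes the input by $O(r|\vartheta-\theta_*|)$ uniformly in $x$, because $B^\dagger A$ is injective. Thus $V=e^{|T^{-1}x|}-1$ works.

For $\nu=2$ the plant has six states. For small noise, Theorem 2 gives margins for each known $\omega$. Theorem 3 shows that no policy does so over an interval of frequencies.

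## 5 Proofs

Section 5.1 shows that the fine structure of a law averages out along trajectories. Section 5.2 uses this to prove Theorems 1 and 3. Section 5.3 proves Theorem 2 and Corollary 1.

### 5.1 Decorrelation

Let $G$ be an $n$-dimensional torus with its uniform probability measure. Put $\Delta_hf(s)=f(s+h)\overline{f(s)}$, and $\Delta_h=\Delta_{h_1}\cdots\Delta_{h_r}$ for $h\in G^r$. The Gowers norms are defined by $\|f\|_{U^r}^{2^r}=\mathbb E_{s,h}\Delta_hf(s)$. They satisfy
$$\|f\|_{U^2}^4=\sum_\chi|\hat f(\chi)|^4,\qquad \|f\|_{U^{r+2}}^{2^{r+2}}=\mathbb E_{h\in G^r}\|\Delta_hf\|_{U^2}^4.\tag{6}$$
Suppose $h_1,\dots,h_r$ are independent, $|b_i|\le1$, and $b_i(h)$ does not depend on $h_i$. Applying Cauchy–Schwarz $r$ times gives
$$\Big|\mathbb E_h\Psi(h)\prod_ib_i(h)\Big|^{2^r}\le\mathbb E_{h^0,h^1}\prod_{\epsilon\in\{0,1\}^r}\mathcal C^{|\epsilon|}\Psi(h^\epsilon).\tag{7}$$
Here $h^0,h^1$ are independent copies of $h$, $h^\epsilon=(h_i^{\epsilon_i})_i$, $|\epsilon|=\sum_i\epsilon_i$, and $\mathcal C$ is complex conjugation.

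**Lemma 1 (Degree lowering).** *Consider a family of random vectors $\sigma\in G^{p+1}$, $p\ge1$. For $|f_j|\le1$, put*
$$\Lambda(f_0,\dots,f_p)=\mathbb E_\sigma\mathbb E_s\prod_jf_j(s+\sigma_j).$$
*Suppose that for each $\delta>0$ there are $\eta>0$ and a finite set $F$ of characters such that, throughout the family, $|\Lambda|\ge\delta$ implies:*

*(a) $\|f_j\|_{U^{p+1}}\ge\eta$ for every $j$;*

*(b) if all the $f_j$ are characters, they belong to $F$.*

*Then for each $\delta>0$ there are $\eta'>0$ and a finite set $F'$ such that $|\Lambda|\ge\delta$ implies $\max_{\chi\in F'}|\hat f_j(\chi)|\ge\eta'$ for every $j$.*

**Proof.** Write $\gtrsim1$ for a positive lower bound depending only on $\delta$ and the family. Call a character *bounded* if it lies in a finite set with the same dependence. Consider two assertions, each for all $\delta$.

- $(Q_k)$ If $|\Lambda|\ge\delta$ and $f_k,\dots,f_p$ are characters, then they are bounded.
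- $(R_k)$ If $|\Lambda|\ge\delta$ and $f_{k+1},\dots,f_p$ are characters, then $f_k$ can be replaced by a character while keeping $|\Lambda|\gtrsim1$.

Hypothesis (b) is $(Q_0)$, and $(Q_k)$ together with $(R_k)$ gives $(Q_{k+1})$. We show that $(Q_k)$ implies $(R_k)$.

Put $F_\sigma(s)=\prod_{j\ne k}f_j(s+\sigma_j-\sigma_k)$ and $\Phi=\mathbb E_\sigma F_\sigma$, so that $\Lambda=\mathbb E_sf_k\Phi$. Replacing $f_k$ by $\bar\Phi$ gives the value $\|\Phi\|_2^2\ge\delta^2$. By (a), $\|\Phi\|_{U^{p+1}}\gtrsim1$.

Suppose $\|\Phi\|_{U^{r+2}}\gtrsim1$ with $r\ge1$. By (6), there are measurably chosen characters $\chi_h$, $h\in G^r$, with $|\mathbb E_s\chi_h\Delta_h\Phi|\gtrsim1$ on a set $\mathcal H$ of measure $\gtrsim1$. Choose $c_h$ with $|c_h|=\mathbf 1_{\mathcal H}(h)$ so that $\mathbb E_{h,s}c_h\chi_h\Delta_h\Phi\gtrsim1$.

Expand the factor $\Phi(s+\sum_ih_i)$ as an average over $\sigma$. Each other factor of $\Delta_h\Phi$ omits some $h_i$. Apply (7) with $\Psi(h)=c_h\chi_h(s)F_\sigma(s+\sum_ih_i)$, and Jensen's inequality in $(s,\sigma)$. This gives
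$$\mathbb E_{h^0,h^1}\mathbf 1_{\mathcal H}(h^0)\,|\Lambda(\tilde f_0,\dots,\tilde f_p)|\gtrsim1,$$
where
$$\tilde f_k=\prod_\epsilon\mathcal C^{|\epsilon|}\chi_{h^\epsilon},\qquad \tilde f_j(s)=\prod_\epsilon\mathcal C^{|\epsilon|}f_j\Big(s+\sum_ih_i^{\epsilon_i}\Big)\quad(j\ne k).$$
For $j>k$, the function $\tilde f_j$ is a constant of modulus one. By $(Q_k)$, the character $\tilde f_k$ is bounded for a set of pairs of measure $\gtrsim1$ with $h^0\in\mathcal H$. Fix its value and $h^1$ by the pigeonhole principle. On a subset of $\mathcal H$ of measure $\gtrsim1$ we then have $\chi_h=\chi'_h$, where $\chi'_h$ is a product of characters, each independent of some $h_i$. Therefore
$$1\lesssim\mathbb E_h|\mathbb E_s\chi'_h\Delta_h\Phi|^2=\mathbb E_{s,h_0,h}\,\chi'_h(h_0)\,\Delta_{h_0}\Delta_h\Phi(s).$$
Every factor except $\Phi(s+h_0+\dots+h_r)$ omits one of $h_0,\dots,h_r$. So (7) gives $\|\Phi\|_{U^{r+1}}\gtrsim1$.

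Iterating yields $\|\Phi\|_{U^2}\gtrsim1$. Thus $\Phi$ has a Fourier coefficient of modulus $\gtrsim1$, which is $(R_k)$.

Finally, apply $(R_p),\dots,(R_1)$ to get $|\Lambda(f_0,\chi_1,\dots,\chi_p)|\gtrsim1$. This value of $\Lambda$ equals $\hat f_0(\chi_0)\Lambda(\chi_0,\dots,\chi_p)$, where $\chi_0=\overline{\chi_1\cdots\chi_p}$. Both factors have modulus $\gtrsim1$, and $\chi_0$ is bounded by (b). The other indices follow by symmetry. ∎

The unknown frequency enters through the next lemma.

**Lemma 2.** *For each $L$ and $0\le j\le q$, let $f_{j,L}:\mathbb R^n\to\mathbb C$ and $\tau_{j,L}:(0,\pi)\to\mathbb R^n$ be Borel and bounded by $1$, and let $\kappa_{j,L}\in\mathbb C$ satisfy $|\kappa_{j,L}-1|\le1/2$. If $f_{q,L}\to0$ weakly, then*
$$\prod_{j=0}^qf_{j,L}\big(s+\operatorname{Re}(\kappa_{j,L}e^{ij\omega}a)+\tau_{j,L}(\omega)\big)\to0$$
*weakly as a function of $(s,a,\omega)\in\mathbb R^n\times\mathbb C^n\times(0,\pi)$.*

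**Proof.** We suppress $L$. It suffices to integrate over a product of boxes. Let $f_{-1}$ be the indicator of the box for $s$, and let $(a,\omega)$ be uniform on their boxes. Put $\sigma_{-1}=0$ and $\sigma_j=\operatorname{Re}(\kappa_je^{ij\omega}a)+\tau_j(\omega)$. All relevant arguments lie in a fixed cube, which we identify with $G$. The integral is then a fixed multiple of $\Lambda(f_{-1},\dots,f_q)$. By Lemma 1 with $p=q+1$, it suffices to verify (a) and (b).

We use the following consequence of compactness. Among trigonometric polynomials of degree at most $q$ having a coefficient of modulus at least $1/4$, the measure of the set where the modulus is below $\gamma$ tends to zero uniformly as $\gamma\to0$.

For (b), let $f_j(s)=e^{i\xi_j\cdot s}$. Then $\Lambda=0$ unless $\sum_j\xi_j=0$, and
$$|\Lambda|\le\mathbb E_\omega\big|\mathbb E_ae^{i\operatorname{Re}(a\cdot P(\omega))}\big|,\qquad P(\omega)=\sum_{j=0}^q\kappa_je^{ij\omega}\xi_j.$$
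As $\max_{j\ge0}|\xi_j|\to\infty$, we have $|P|\to\infty$ in measure, uniformly in $L$. The Riemann–Lebesgue lemma gives (b).

For (a), fix $j$. Put $c_{-1}=0$ and $c_l=\operatorname{Re}(\kappa_le^{il\omega})$. Let $b_l$, $l\ne j$, be independent and uniform on a small ball in $\mathbb R^n$. For a radius depending only on $\delta$ and the boxes, replacing $a$ by $a+\sum_lb_l$ changes $\Lambda$ by at most $\delta/4$. Discarding those $\omega$ for which two of the $c_l$ are within a small $\gamma$ costs at most another $\delta/4$. Fix a remaining $(a,\omega)$ for which the average over $s$ and the $b_l$ has modulus at least $\delta/2$.

Translate $s$ by $-\sum_lc_lb_l$. The argument of $f_k$ becomes $s+\sigma_k+\sum_{l\ne j}(c_k-c_l)b_l$, which omits $b_k$ when $k\ne j$. By (7),
$$(\delta/2)^{2^p}\le\mathbb E_h|\mathbb E_s\Delta_hf_j|,\qquad h_l=(c_j-c_l)(b_l^0-b_l^1).$$
The density of $h$ on $G^p$ is bounded uniformly in $L$. By Cauchy–Schwarz, the right side is at most $C_\delta\|f_j\|_{U^{p+1}}^{2^p}$. ∎

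We now fix a law $u$ and randomise the plant. Let $\theta=T$ for Theorem 1 and $\theta=(T,\omega)$ for Theorem 3. Take $\theta$ uniform on a compact box of admissible values. Choose integers $L\to\infty$ along which $u_0(L^\nu\cdot)$ converges weakly to a bounded Borel function $\bar u$. Let $y$ be independent of $\theta$ and uniform on a ball in $\mathbb R^n$. Put
$$x_L=TL^Dy,\qquad Y_j=T_1R^jy_1.$$

We will use a consequence of Lusin's theorem:

**(L)** If $Y_L\to Y$ in probability and the laws of $Y_L$ are uniformly absolutely continuous, then $\bar u(Y_L)\to\bar u(Y)$ in probability.

**Lemma 3 (Decorrelation).** *In the setting of Theorem 1 or 3, for bounded Borel scalar functions $w,f_0,\dots,f_{j-1}$ and fixed vectors $e_0,\dots,e_j$,*
$$\mathbb E\Big[w(\theta,y)\prod_{l<j}f_l(A^lx_L+e_l)\,\big(u_0(A^jx_L+e_j)-\bar u(Y_j)\big)\Big]\to0.$$

**Proof.** By (3),
$$Y_{l,L}:=L^{-\nu}(A^lx_L+e_l)=T_1R^lp_{l,L}+\tau_{l,L},\qquad p_{l,L}=((I+N/L)^ly)_1,$$
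where $\tau_{l,L}=O(1/L)$ does not depend on $T_1$. Given everything except $T_1$, the density of $Y_{l,L}$ is at most $C|p_{l,L}|^{-n}$. Also $\mathbb P(|p_{l,L}|\le\gamma)\le C\gamma^d$. The laws of $Y_{l,L}$ are therefore uniformly absolutely continuous, and $Y_{l,L}\to Y_l$.

By (L), we may replace the last factor by $g_L(Y_{j,L})$, where $g_L=u_0(L^\nu\cdot)-\bar u$. Under radial limits, $g_L\to0$ locally in measure, so this factor tends to zero in probability.

In the setting of Theorem 3, condition on $y,T_2,\dots,T_\nu$. Write $y_1=(p,\zeta)$, where both entries are almost surely nonzero. Define $(s,a)$ by
$$s=T_1(p,0),\qquad T_1(0,\gamma\zeta)=\operatorname{Re}(\gamma a)\quad\text{for all }\gamma\in\mathbb C.$$
The map $T_1\mapsto(s,a)$ is a linear bijection. Write $p_{l,L}=\beta_{l,L}(p,\kappa_{l,L}\zeta)$, with real $\beta_{l,L}\to1$ and complex $\kappa_{l,L}\to1$. Neither number depends on $(T_1,\omega)$, and
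$$Y_{l,L}=\beta_{l,L}\big(s+\operatorname{Re}(\kappa_{l,L}e^{il\omega}a)+\tau_{l,L}(\omega)/\beta_{l,L}\big).$$
Since $g_L(\beta_{j,L}\cdot)\to0$ weakly, Lemma 2 applies to each coordinate. Dominated convergence removes the conditioning. ∎

### 5.2 Lower Bounds

**Lemma 4.** *If a law admits a function $V$ as in (4), then it is not fragile.*

**Proof.** The Donsker–Varadhan variational inequality for a shifted Gaussian gives
$$\mathbb E\log(1+V(x+v+W))\le\log\mathbb E(1+V(x+W))+\tfrac12v^\top\Sigma^{-1}v.$$
Apply it conditionally on the past and $S(t)$, and then use Jensen's inequality over $S(t)$. By (4),
$$\log\frac{\mathbb E(1+V(Ax+u(x,S)+W))}{1+V(x)}\le-c+C\mathbf 1_{\{|x|\le C\}}.$$
Summing over time, with $V\ge0$ and $V(0)=0$, yields
$$cH\le C\sum_{t<H}\big(\mathbb E|v(t)|^2+\mathbb P(|X(t)|\le C)\big).$$
This contradicts (5) for small $\varepsilon$. ∎

**Proof of Theorems 1 and 3.** The disturbance will make the plant track a reference whose dynamics preserve volume. Constants are uniform over the box of $\theta$.

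*Step 1: the reference.* Put $\Pi=\iota^\top J^{-1}T^{-1}$. Let $L^{-D}z(0)$ be uniform on the unit ball and independent of everything else. Set
$$z(t+1)=J\big(z(t)+\iota\Pi\bar u(L^{-\nu}T_1z_1(t))\big).$$
Since $\nu\ge2$, this map is a shear followed by $J$, so it preserves Lebesgue measure. Thus, given $\theta$, the density of $L^{-D}z(t)$ is bounded uniformly in $t$ and $L$.

Fix $M\ge1$. By (3), $|L^{-D}z(t)|\le r_M$ for $t\le(M+2)L$, with $r_M$ independent of $L$. For these times,
$$\operatorname{Law}(\theta,L^{-D}z(t))\le C_M\operatorname{Law}(\theta,y),\tag{8}$$
where $y$ is independent and uniform on the ball of radius $r_M$.

The error $e=T^{-1}X-z$ satisfies
$$e(t+1)=J(e(t)+\xi(t))+T^{-1}(v(t)+W(t+1)),$$
$$\xi(t)=J^{-1}T^{-1}u(X(t),S(t))-\iota\Pi\bar u(L^{-\nu}T_1z_1(t)).$$
The vector $\xi(t)$ is bounded. Its last block is
$$\zeta(t)=\Pi\big(u(X(t),S(t))-\bar u(L^{-\nu}T_1z_1(t))\big).$$

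*Step 2: correction phases.* For large $\ell$, the system $e^+=Je+\iota g$ can be steered to zero in $\ell$ steps with $\sum|g|^2\le C\ell|\ell^{-D}e|^2$. Indeed, after the scaling (3), $\ell$ times its Gramian tends to $\int_0^1e^{Ns}\iota\iota^\top e^{N^\top s}ds\succ0$.

A correction phase starting at $t_1$ computes these inputs from $e(t_1)$ and applies
$$T^{-1}v(t)=-J\xi(t)-\mathbf 1_{\{t>t_1\}}JT^{-1}W(t)+\iota g(t).$$
It ends with $e(t_1+\ell)=T^{-1}W(t_1+\ell)$. Its conditional expected energy is at most
$$C\ell\big(1+|\ell^{-D}e(t_1)|^2\big).\tag{9}$$

Begin with a correction phase of length $L$, which costs at most $CL$. Then repeat blocks consisting of $k$ steps with $v=0$, followed by a correction phase of length $\ell=\lceil k^{1-1/(2\nu)}\rceil$. Stop at the first block end $H\ge(M+1)L$.

*Step 3: the cost of a block.* At the start of a block, the error is $T^{-1}$ times a Gaussian vector independent of $\theta$ and the reference. The expected cost of the block is thus a nonnegative function of $(\theta,L^{-D}z(t))$ that does not depend on $t$. By (8), at the price of a factor $C_M$, we may compute with $z(t)=L^Dy$. Relabel this time as $0$.

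For $0\le j\le k$, write $X(j)=A^jx_L+E_j$ and $U_j=u(X(j),S(j))$. Then
$$E_0\sim\mathcal N(0,\Sigma),\qquad E_{j+1}=AE_j+U_j+W(j+1).$$
The points $L^{-\nu}T_1z_1(j)$ converge to $Y_j$. Their laws are uniformly absolutely continuous by the argument for (8). Hence (L) gives
$$\zeta(j)-\Pi(U_j-\bar u(Y_j))\to0\quad\text{in probability}.\tag{10}$$

Let $i<j<k$, and let $\psi$ be a coordinate function or a constant. We claim that, for bounded Borel $w$,
$$\mathbb E\big[w(\theta,y)\psi(U_i)(U_j-\bar u(Y_j))\big]\to0.\tag{11}$$
Let $\varphi$ be the density of $W$. Put $\psi_i=\psi$, and $\psi_l=1$ otherwise. The expectation equals
$$\int\varphi(e_0)\,\mathbb E\Big[w\prod_{l<j}\mathbb E_S\{\psi_l(\hat u_l)\varphi(e_{l+1}-Ae_l-\hat u_l)\}\,\big(u_0(A^jx_L+e_j)-\bar u(Y_j)\big)\Big]de_0\cdots de_j,$$
where $\hat u_l=u(A^lx_L+e_l,S)$.

For fixed $e_0,\dots,e_j$, each expression in braces is continuous in $(A,\hat u_l)$ on a compact set. Approximate it uniformly by finite sums of products of a function of $A$ and a function of $\hat u_l$. Lemma 3 shows that the integrand tends to zero. The integrand is bounded by $C\exp(-c\sum_l|e_l|^2)$, so (11) follows.

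Now put $G_i=R^i(I+N/k)^i$, so that $|G_i|\le3$ for $i\le k$. Since $k^{-D}\xi=\iota\zeta/k+O(k^{-2})$,
$$k^{-D}e(k)=\frac1k\sum_{j<k}G_{k-j}\iota\zeta(j)+\sum_{j=0}^kG_{k-j}k^{-D}T^{-1}W(j)+O(1/k).$$
The noise sum has second moment $O(1/k)$. In the second moment of the first sum, the diagonal terms contribute $O(1/k)$. The cross terms vanish as $L\to\infty$, by (10) and (11). Thus
$$\limsup_L\mathbb E|k^{-D}e(k)|^2\le C/k,$$
with $C$ independent of $k$. Since $|\ell^{-D}e|^2\le(k/\ell)^{2\nu}|k^{-D}e|^2\le k|k^{-D}e|^2$, (9) bounds the limiting cost by $C\ell$.

*Step 4: conclusion.* Averaging over $\theta$ as well, we obtain
$$\limsup_L\frac1H\sum_{t<H}\mathbb E|v(t)|^2\le\frac CM+CC_M\frac\ell k.$$
For $t\ge L$, $\mathbb E|e(t)|^2$ is bounded independently of $t$ and $L$, while the density of $z(t)$ tends uniformly to zero. The expected fraction of time that $X$ spends in any fixed ball is therefore at most $1/M+o(1)$.

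For $\varepsilon=1/i$, choose $M$, then $k$, then $L$, so that $H\ge i$ and the left side of (5) has mean at most $2^{-i}/i$ over $\theta$. Markov's inequality and Borel–Cantelli give fragility at almost every $\theta$ in the box. Countably many boxes cover all admissible values.

Finally, fix $B$. Outside one null set, the laws $B\alpha(\cdot,\cdot,\vartheta)$ are fragile for all rational $\vartheta$. Every ball around $\theta_*$ contains such a $\vartheta$, so Lemma 4 excludes a margin. ∎

### 5.3 Construction of a Margin

We first need a nominal feedback that tolerates wrong inputs whenever $z_1$ is relatively small.

**Lemma 5.** *There are a globally Lipschitz $\rho:\mathbb R^n\to[1,\infty)$ comparable to $1+\max_k|z_k|^{1/(\nu-k+1)}$, a map $K:\mathbb R^n\to\mathbb R^d$, and constants $\bar K,\beta,\rho_1>0$ with the following properties. The map $K$ is continuous away from zero, $|K|\le\bar K$, and $K(r^Dz)=K(z)$. For $|v|\le\bar K$ we have $\rho(Jz+\iota Rv)\le\rho(z)+C$. Moreover,*
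$$\rho(Jz+\iota Rv)\le\rho(z)-2\tag{12}$$
*if $\rho(z)\ge\rho_1$ and either $|z_1|\le\beta\rho(z)^\nu$ or $|v-K(z)|\le\beta$.*

**Proof.** We start from the controllability function design [19,20]. Let
$$Q=\int_0^\infty e^{-s}e^{-Ns}\iota\iota^\top e^{-N^\top s}ds.$$
Then $NQ+QN^\top+Q=\iota\iota^\top$. The matrix $r^DQr^D$ equals $r$ times the same integral with weight $e^{-s/r}$. Differentiating gives $DQ+QD\succ0$.

For $z\ne0$, define $\rho_0(z)>0$ by $\hat z^\top Q^{-1}\hat z=1$, where $\hat z=\rho_0^{-D}z$. Set $K(z)=-\iota^\top Q^{-1}\hat z$, $K(0)=0$ and $\bar K=\sup|K|$. Along $\dot z=Nz+\iota K(z)$,
$$\dot\rho_0=-\frac{1+|K|^2}{\hat z^\top(Q^{-1}D+DQ^{-1})\hat z}\le-c.$$

Let $F(z)=\{Nz+\iota K(z)\}$ if $z_1\ne0$, and $F(z)=\{Nz+\iota v:|v|\le\bar K\}$ otherwise. Along a solution of $\dot z\in F(z)$, at almost every time with $z_1=0$ we have $z_2=\dot z_1=0$, and inductively $z=0$. Nonzero solutions thus follow the nominal equation, and the origin is strongly globally asymptotically stable.

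The map $F$ is upper semicontinuous and homogeneous, with nonempty compact convex values. By the converse theorem in [21], such a stable inclusion has a positive definite homogeneous function $\rho_h$, smooth away from zero, with $\nabla\rho_h(z)\cdot f<0$ for $z\ne0$ and $f\in F(z)$.

Take a root to make its degree one, average it over the orthogonal group of $\mathbb R^d$, and rescale so that $\nabla\rho_h\cdot f\le-4$. Averaging is legitimate because $F$ is equivariant. By compactness of $\{\rho_h=1\}$, for small $\beta$ either alternative in the lemma gives $\nabla\rho_h\cdot(Nz+\iota v)\le-3$. Invariance, homogeneity and Taylor's theorem give, for large $\rho_h(z)$,
$$\rho_h(Jz+\iota Rv)=\rho_h(z)+\nabla\rho_h(z)\cdot(Nz+\iota v)+O(1/\rho_h(z)).$$
Take $\rho=\max(\rho_h,1)$. It is Lipschitz because the partial derivatives of $\rho_h$ have nonpositive degrees. ∎

**Proposition 1.** *Let $R$ have distinct eigenvalues, $T^0$ be invertible and $B^0$ have full row rank. There are a bounded Borel map $u_*$ and $\varepsilon,\sigma_1>0$ such that the feedback $U=(B^0)^\dagger u_*(X)+S$ admits a function $V$ as in (4) whenever $|T-T^0|+|B-B^0|\le\varepsilon$, $|\Sigma|^{1/2}\le\sigma_1$ and $|S|\le\sigma_1$.*

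**Proof.** Write $z(t)=T^{-1}X(t)$ and $\rho(t)=\rho(z(t))$. Put $\gamma(t)=X(t+1)-AX(t)$ and $w(t+1)=BS(t)+W(t+1)$.

*Step 1: finite memory suffices.* Let $q$ be the characteristic polynomial of $R$. For $0\le r<\nu$, write $q(\lambda)^r=\sum_iq_{r,i}\lambda^{rd-i}$. Suppose the last $n$ values of $\gamma$ are bounded by a fixed constant. Since $q(J)=Rq'(R)N$ plus higher powers of $N$,
$$Z_r:=\sum_iq_{r,i}X(t-i)=TJ^{-rd}q(J)^rz(t)+O(1)=T_1M_rz_{r+1}(t)+O(\rho(t)^{\nu-r-1}).\tag{13}$$
Here $M_r=R^{-rd}(Rq'(R))^r$ is invertible, because $q$ has simple roots.

Suppose also that $\rho(t)$ is large and $|z_1(t)|>\beta\rho(t)^\nu$. Then $|X(t-i)|$ is comparable to $\rho(t)^\nu$ for $0\le i\le n$. Put $a(x)=\lfloor\nu^{-1}\log_2(1+|x|)\rfloor$. There is a fixed integer $a_0$ with $|a(X(t-i))-a(X(t))|\le a_0$, and $L=2^{a(X(t))}$ is comparable to $\rho(t)$.

Fix $\eta>0$ and an integer $P_0$. The *record* of $x$ consists of the vectors
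$$\big\lfloor q_{r,i}\,x/(\eta2^{(\nu-r)a})\big\rfloor\bmod P_0,\qquad a\in\mathbb Z,\quad|a-a(x)|\le a_0,$$
indexed by $(r,i,a\bmod(2a_0+1))$. There are finitely many possible records.

The state $X(t)$ and the preceding $n$ records determine, modulo $P_0$, an integer vector within $O(1)$ of $Z_r/(\eta L^{\nu-r})$. This vector has norm $O(1/\eta)$, so for large $P_0$ its residue determines it. Multiplying it by $\eta L^{\nu-r}M_r^{-1}(T_1^0)^\dagger$ and using (13) gives an estimate with
$$|\tilde z_{r+1}-z_{r+1}(t)|\le C(\eta+\varepsilon+1/\rho(t))\,\rho(t)^{\nu-r}.$$
For small $\eta,\varepsilon$ and large $\rho(t)$, the input $v=K(\tilde z)$ therefore satisfies $|v-K(z(t))|\le\beta$. We use the same computation in all circumstances, taking residues of least absolute value. It always gives $|v|\le\bar K$.

*Step 2: storing the records in the state.* Identify lists of $n$ records with $\mathbb Z/P\mathbb Z$ for a suitable $P$. The matrix $A^0=T^0J(T^0)^{-1}$ is cyclic, so some row vector $c$ makes $(c,A^0)$ observable. Let $\sum_{i=0}^n\chi_i\lambda^{n-i}$ be the characteristic polynomial of $J$, which is shared by every $A$ in (2). Cayley–Hamilton gives
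$$cX(t)=\sum_{i=1}^n\big(c_i(A)\gamma(t-i)-\chi_i\,cX(t-i)\big),\qquad c_i(A)=c\sum_{l<i}\chi_lA^{i-1-l}.\tag{14}$$
By observability, the rows $c_i(A^0)$ form a basis.

Fix a small $\mu>0$. At state $x$, the feedback does the following.

1. Read a list of records by rounding $Pcx/\mu$ to the nearest integer modulo $P$.
2. Compute $v$ from this list and $x$, as in Step 1.
3. Insert the record of $x$ and discard the oldest, obtaining $g(x)\in\mathbb Z/P\mathbb Z$.
4. Set $u_*(x)=T^0\iota Rv+\Delta(x)$, where $c_i(A^0)\Delta(x)\in[0,\mu)$ is determined by
$$c_i(A^0)u_*(x)\equiv\chi_i\,cx+\mathbf 1_{\{i=1\}}\,\mu g(x)/P\pmod\mu,\qquad1\le i\le n.$$

Then $|\Delta|\le C\mu$, so $u_*$ is bounded and Borel. Since $\gamma(t)=u_*(X(t))+O(\varepsilon)+w(t+1)$, (14) becomes
$$cX(t)\equiv\mu g(X(t-1))/P+O\Big(\varepsilon+\max_{0\le i<n}|w(t-i)|\Big)\pmod\mu.$$
Choose $\varepsilon$ and a threshold $w_0\le1$ small compared with $\mu/P$. If the last $n$ noises are at most $w_0$, the list read at time $t$ is the list written at time $t-1$. If the last $2n$ noises are at most $w_0$, that list holds the true records, whatever happened earlier.

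*Step 3: drift.* We have
$$z(t+1)=Jz(t)+\iota Rv+O(\mu+\varepsilon)+T^{-1}w(t+1).$$
The implied constant does not depend on $P$. Take $\mu,\varepsilon$ so small that this error changes $\rho$ by at most $1$. For $t\ge2n$ and suitable constants $\rho_2,C$,
$$\rho(t+1)\le\max(\rho(t),\rho_2)-1+C\sum_{i=0}^{2n}|w(t+1-i)|.$$
Indeed, if $\rho(t)$ is large and the last $2n$ noises are at most $w_0$, one of the alternatives for (12) holds. Otherwise we use the general bound $\rho(t+1)\le\rho(t)+C+C|w(t+1)|$, and absorb its constant into $\rho_2$ or into a noise exceeding $w_0$.

Iterating, with the general bound for the first $2n$ steps, gives
$$\rho(t)\le C+\max\Big\{\rho(0)-t+C'\sum_{i=1}^t|w(i)|,\ \max_{0\le j\le t}\Big(-j+C'\sum_{i=t-j+1}^t|w(i)|\Big)\Big\}.$$
Choose $\sigma_1$ so that $\mathbb Ee^{C'|w|}\le e^{1/2}$. Let $\mathcal P$ be the transition operator and $\Gamma(x)=e^{\rho(T^{-1}x)}$. Then $\mathcal P^t\Gamma\le Ce^{-t/2}\Gamma+C$.

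Fix $t_0\ge1$ with $Ce^{-t_0/2}\le1/2$ and put $V_0=\sum_{t<t_0}\mathcal P^t\Gamma$. We have $\Gamma\le V_0\le C\Gamma$ and $\mathcal PV_0-V_0\le-\Gamma/2+C$. Hence $V(x)=\min(1,|x|)V_0(x)$ satisfies (4). ∎

**Proof of Theorem 2.** If $A$ is similar to $J$ and close to $A^0$, it has a representation (2) with $T$ close to $T^0$. To see this, take a cyclic vector of $A^0$ and map its Krylov basis for $A^0$ to its Krylov basis for $A$.

Thus, around each parameter arising from $\Theta$, there is an open ball in which one feedback from Proposition 1 works for every plant (2). Choose its radius so that its boundary has a null preimage in $\Theta$. All but countably many radii have this property.

Take a finite subcover. Let $\alpha_0(\cdot,\vartheta)$ be the feedback of the first ball containing $\vartheta$, or zero if there is none. Off the boundaries, the policy is locally constant in $\vartheta$, so Proposition 1 gives a margin when $\Sigma$ and $S$ are small enough. Rescaling states, inputs and noises together gives the stated condition on $|\Sigma|^{1/2}/u_{\max}$. ∎

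**Proof of Corollary 1.** Assumptions 1–5 of [1] hold, since the policy is bounded and Borel, the regressor $(x,u)$ is linear, and $|A^t|\le C(1+t)^{\nu-1}$.

For global excitation, take a unit vector $(\zeta_1,\zeta_2)$ and consider $\zeta_1^\top(x+W)+\zeta_2^\top\alpha(x+W,S,\vartheta)$. If $|\zeta_2|\ge1/2$, its density given $W$ is uniformly bounded. Otherwise $|\zeta_1|\ge1/2$, and the Gaussian term exceeds $u_{\max}+1$ in modulus with probability bounded below. Global excitation follows.

The whole state space is invariant, so [1, Theorem 1] gives a time $t_0$ such that $|\hat\theta(t-1)-\theta_*|\le\bar\vartheta$ for all $t\ge t_0$, with probability at least $1-\delta/3$. Choose $r$ with $\mathbb P(\max_{t\le t_0}|X(t)|>r)\le\delta/3$. Let $\mathcal E_t$ be the event that $|X(t_0)|\le r$ and the estimate bound holds from $t_0$ to $t$. By (4),
$$\mathbb E[V(X(t))\mathbf 1_{\mathcal E_t}]\le\lambda^{t-t_0}\alpha_2(r)+b/(1-\lambda).$$
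Markov's inequality proves the claim with $c_2=\alpha_1^{-1}\big(6b/(\delta(1-\lambda))\big)$. ∎

## 6 Conclusion

For plants in unknown coordinates with unit-circle Jordan blocks of a common size $\nu\ge2$, bounded policies with radial limits almost never have a margin. Irregular policies can recover it when the eigenvalues are known and have one block each, the plant is fully actuated, and the noise is small. With one unknown frequency, no bounded Borel policy can, already for six states. An adaptive stability theory covering those plants must therefore rest on something other than geometric drift over a fixed ball of estimates.
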